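\documentclass[10pt,a4paper]{extarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\zz{\mathbb{Z}}
\def\ff{\mathbb{F}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\title{Optimal Factorization Errors of Stationary Processes\\ under Recoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a long sample of a stationary finite--alphabet process $Y$ is parsed into blocks of length $n$, its log--probability exceeds the sum of the block log--probabilities, on average, by
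\[
\cE_Y(n)=H(Y_0,\dots,Y_{n-1})-n\,h(Y)
\]
per block. This error is concave and $o(n)$, and it can change when $Y$ is replaced by an isomorphic process. We study how small it can be made.

For every concave sequence $a(n)\to\infty$ with $a(n)=o(n)$ and every $0<h<\infty$, we construct a Kolmogorov process of entropy $h$ whose error is $(1+o(1))a(n)$, and for which every isomorphic finite--alphabet process has error at least $(1-o(1))a(n)$. We also show that an ergodic finite--alphabet process of positive entropy has isomorphic copies with arbitrarily slowly growing error if and only if it is isomorphic to the product of a Bernoulli shift and an odometer. Among Kolmogorov processes, the second--order term of the block entropy therefore detects every failure of the Bernoulli property, and its optimal growth can be any unbounded concave sublinear rate.
\end{abstract}

\tableofcontents

\section{Introduction}

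Let $Y=(Y_t)_{t\in\zz}$ be a stationary process with values in a finite alphabet $\cA$. Write $\P([w])$ for the probability of a word $w$ and $h(Y)$ for the entropy rate. Logarithms are in base $2$. To a parsing $w_1\cdots w_{c_N}$ of the sample $Y_{[0,N)}$ we attach the \emph{factorization error}
\[
r_N=\log\P([Y_{[0,N)}])-\sum_{i=1}^{c_N}\log\P([w_i]).
\]
Grondin~\cite{Gro26} proved that $r_N=o(N)$, almost surely and in $L^1$, for every data--dependent parsing with $c_N=o(N)$ almost surely. This stability property of the Shannon--McMillan--Breiman (SMB) theorem holds for all stationary processes, so it does not distinguish between them.

\medskip

Differences appear when the error is measured per block. For the parsing into $c$ blocks of equal length $n$,
\begin{equation}\label{eq:error}
\lim_{c\to\infty}\frac{\E(r_{cn})}{c}=\cE_Y(n):=H(Y_{[0,n)})-n\,h(Y).
\end{equation}
If $Y$ is totally ergodic, the SMB and Birkhoff theorems also give $r_{cn}/c\to\cE_Y(n)$ almost surely. The sequence $\cE_Y$ is the second--order term of the block entropy, and its limit is known as the excess entropy~\cite{CF03}. It is nondecreasing, concave and $o(n)$. We accordingly call a sequence $(a(n))_{n\ge0}$ a \emph{rate} if
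\[
a(0)=0,\qquad a\text{ is concave},\qquad a(n)\to\infty,\qquad a(n)=o(n).
\]

A large error may reflect only the way the data are written down. Call $Y$ a \emph{recoding} of $X$ if $Y$ is a finite--alphabet process obtained from $X$ by an invertible stationary code. In the language of ergodic theory, $Y$ is another finite generator of the same system. For a process isomorphic to a Bernoulli shift, some recoding has no error at all, however large $\cE_X$ may be. This leads to two questions. For which processes can the error be made negligible by recoding? When it cannot, what can its optimal growth be?

\medskip

In entropy zero, $\cE_Y$ is the block entropy itself. Its growth was studied by Blume~\cite{Blu97}, and it is related to the slow entropy of Katok and Thouvenot~\cite{KT97}; see the survey~\cite{KKW20}. For the variants defined by Hamming covering numbers, boundedness characterizes discrete spectrum~\cite{Fer97}, and the possible growth rates are known up to constant factors~\cite{Zat16}.

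Positive entropy is different, because $\cE_Y$ is a small correction to a linear term. Kolmogorov processes (K--processes, those with trivial one--sided tail) do not even have a nontrivial factor of entropy zero to which this theory could be applied. Non--Bernoulli K--processes were found by Ornstein~\cite{Orn73}, and uncountably many by Ornstein and Shields~\cite{OS73}. Vershik~\cite{Ver00} proposed to distinguish them by a ``secondary entropy''. The closest earlier work is that of Austin~\cite{Aus14}. He built an invariant from a Hamming--robust version of the mutual information between past and future, and showed that at scale $\sqrt n$ it recovers the scenery entropy of one--dimensional random walks in random scenery, such as Kalikow's example~\cite{Kal82}. Mixing processes with power--law mutual information in a fixed coding are constructed in~\cite{Deb12}. At the other extreme, a K--process with bounded $\cE_Y$ is isomorphic to a Bernoulli shift~\cite{Ber79,Bra80,FO70}.

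We work with $\cE_Y$ itself and answer both questions.

\medskip

\noindent\textbf{Main results.}
Below, a \emph{finite--entropy process} is a stationary process $Y$ with a countable alphabet and $H(Y_0)<\infty$.

\begin{theorem}[Every rate is optimal for some K--process]\label{thm:rates}
Let $a$ be a rate and let $0<h<\infty$. There is a finite--alphabet K--process $X$ with $h(X)=h$ and the following properties.
\begin{enumerate}[(i)]
\item $\cE_X(n)\sim a(n)$.
\item For every $\epsilon>0$ there is $\delta>0$ such that
\[
\liminf_{n\to\infty}\frac{\cE_Y(n)}{a(n)}\ge1-\epsilon
\]
whenever $Y$ is a finite--entropy process, jointly stationary with $X$, and some measurable function of $Y$ equals $X_0$ with probability at least $1-\delta$.
\end{enumerate}
In particular, $\cE_Y(n)\ge(1-o(1))a(n)$ for every recoding $Y$ of $X$.
\end{theorem}

Every unbounded sequence of the form $\cE_Y$ is a rate, so the theorem covers all unbounded growth that is possible.

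By an \emph{odometer} we mean addition of $1$ on an inverse limit of cyclic groups $\zz/m_k\zz$ with $m_k\mid m_{k+1}$, equipped with Haar measure. Finite cyclic rotations and the one--point system are included.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $X$ be an ergodic finite--alphabet process with $h(X)>0$.
\begin{enumerate}[(a)]
\item If $X$ is isomorphic to the product of a Bernoulli shift and an odometer, then for every sequence $b_n\to\infty$ it has a recoding $Y$ with $\cE_Y(n)\le b_n$ for all large $n$.
\item Otherwise, there is a sequence $\psi(n)\to\infty$ such that every finite--entropy process $Y$ having $X$ as a factor satisfies
\[
\cE_Y(n)\ge\psi(n)-C_Y,\qquad n\ge1,
\]
for some constant $C_Y<\infty$.
\end{enumerate}
\end{theorem}

A K--process has no nontrivial odometer factor, and so we obtain the following.

\begin{corollary}\label{cor:K}
A finite--alphabet K--process is isomorphic to a Bernoulli shift if and only if, for every sequence $b_n\to\infty$, it has a recoding $Y$ with $\cE_Y(n)\le b_n$ for all large $n$. No single sequence suffices: for every $b_n\to\infty$ there is a non--Bernoulli finite--alphabet K--process $X$ with $\cE_X(n)\le b_n$ for all large $n$.
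\end{corollary}

\begin{remark}[The mechanism]
A shift register of length $D$ that is updated at rate $w$, and displays both its incoming and its outgoing bit, contributes about $\min(wn,D)$ to the error. Every rate is asymptotic to a sum of such terms. Independent registers form a factor of an i.i.d.\ process, however, so their error can be removed by recoding.

To prevent this, we arrange the registers in levels. The state of each level is encoded as a polynomial, and the level below repeatedly shows a random point on its graph. The main estimate, Lemma~\ref{lem:decoding}, says that decoding one level from the level below \emph{adds} a summable amount to the error probability. Hence any recoding reveals every high level within a window much shorter than the lifetime of its state.

The ingredients have precedents. Nested blocks with summable losses of separation go back to Ornstein~\cite{Orn73}, and the infinite regress is in the spirit of Vershik's nonstandard filtrations~\cite{Ver94}. The encoding uses concatenated Reed--Solomon codes~\cite{For66} and hashing with a one--time pad~\cite{WC81}.
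\end{remark}

\subsection{Preview}

Section~\ref{sec:rates} contains the construction and the proof of Theorem~\ref{thm:rates}, which uses no isomorphism theory. Theorem~\ref{thm:dichotomy} is proved in Section~\ref{sec:dichotomy} by combining a compactness argument with theorems of Berbee, Ornstein and Thouvenot. Section~\ref{sec:consequences} proves Corollary~\ref{cor:K}, shows that no single system has all K--processes as factors, and lists some questions. Two elementary lemmas are proved in the appendix.

\section{Notation and Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

\subsection{Notation}

Intervals are intervals of integers, $Y_I=(Y_t)_{t\in I}$, and $T$ is the shift. For a finite--entropy process, the chain rule gives
\begin{equation}\label{eq:mi}
\cE_Y(n)=I(Y_{<0};Y_{[0,n)})=\sup_{j\ge1}I(Y_{[-j,0)};Y_{[0,n)}).
\end{equation}
Adjoining an independent i.i.d.\ process to $Y$ does not change $\cE_Y$.

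Our lower bound rests on the following observation. Let $V$ be a random variable of finite entropy on the same system as $Y$, and let $h_n(V)$ be the entropy rate of $(V\circ T^{jn})_{j\in\zz}$. Then
\[
H(Y_{[0,cn)})\le H\bigl((V\circ T^{jn})_{0\le j<c}\bigr)+c\,H(Y_{[0,n)}\mid V).
\]
Dividing by $c$ and letting $c\to\infty$, we get
\begin{equation}\label{eq:witness}
\cE_Y(n)\ge I(V;Y_{[0,n)})-h_n(V)=H(V)-h_n(V)-H(V\mid Y_{[0,n)}).
\end{equation}

It is convenient to build processes with countable alphabets. The next lemma, proved in Appendix~\ref{app:buffer}, converts them to finite alphabets.

\begin{lemma}\label{lem:buffer}
Let $W$ be a stationary process with a countable alphabet. Suppose that for some binary prefix code $\kappa$, the lengths $|\kappa(W_t)|$ are i.i.d.\ with finite second moment. Then $W$ has a recoding $Y$ with $\cE_Y(n)\le\cE_W(n)+O(1)$.
\end{lemma}

\subsection{A Decomposition of the Rate}

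The following lemma supplies the update rates $w_i$ and the lengths $D_i$ of the registers. Its proof is in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
Let $a$ be a rate. For every sufficiently small $s_1\in(0,1)$ there are numbers $s_1>s_2>\dots>0$ and positive integers $D_1,D_2,\dots$ with the following properties, where $w_i:=s_i-s_{i+1}$.
\begin{enumerate}[(i)]
\item $s_l/s_j\le4^{-(\sqrt l-\sqrt j)}$ for all $l\ge j\ge1$.
\item $A(n):=\sum_{i\ge1}\min(w_in,D_i)$ satisfies $A(n)\sim a(n)$.
\item $\iota(n):=\max\{i:ns_i\ge1\}$, defined for $n\ge1/s_1$, satisfies $\iota(n)=O(\log^2a(n))$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

We fix such sequences. The value of $s_1$ will be chosen in Section~\ref{subsec:proof}.

\subsection{The Construction}

\paragraph{The clock.}
Let $J=(J_t)_{t\in\zz}$ be i.i.d.\ with values in $\{0,1,2,\dots\}$ and $\P(J_t\ge i)=s_i$ for $i\ge1$. Thus $\P(J_t=i)=w_i$. By Lemma~\ref{lem:rate}(i), each moment of $J_0$ is finite, and is $O(s_1)$ as $s_1\to0$.

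\paragraph{The registers.}
Register $i\ge1$ is \emph{updated} at the times $t$ with $J_t=i$. At each update we draw, independently of everything else, a fair bit and a uniform \emph{tag} in $\{1,\dots,i\}$. This bit is the \emph{incoming} bit of the update. The bit drawn $D_i$ updates earlier is its \emph{outgoing} bit. The \emph{display} $U_i(t)$ consists of the tag, the incoming bit and the outgoing bit of the latest update at or before time $t$.

\paragraph{The levels.}
Level $k\ge0$ \emph{ticks} at the times $t$ with $J_t\ge2^k$, which happens with probability $p_k:=s_{2^k}$. A \emph{$k$--cell} is an interval $[t,t')$ between consecutive ticks of level $k$. Every $(k+1)$--cell is a union of $k$--cells, and any finite set of times lies in a single $k$--cell once $k$ is large.

Let $\ff_k$ be the field with $q_k:=8^{k+1}$ elements. The \emph{state} of level $k$ at time $t$ will be
\[
\sigma_k(t)=\bigl(z_k(t),\,y_k(t),\,\pi_k(t),\,u_k(t)\bigr),
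\]
where
\[
z_k,y_k\in\ff_k,\qquad \pi_k\in\ff_{k-1},\qquad u_k=(U_i)_{2^k\le i<2^{k+1}}.
\]
We call $z_k$ the \emph{point} and $\pi_k$ the \emph{pad}; level $0$ has no pad. The state will be constant on $k$--cells. It can be written with $9(k+1)+2^k(k+3)\le12\cdot4^k$ bits.

Put $d_k:=12\cdot4^{k+1}$. To the possible triples $(z,y,u)$ of level $k+1$, assign distinct formal polynomials $g_{z,y,u}$ over $\ff_k$ with degree at most $d_k$ and zero constant term. This is possible because there are $q_k^{d_k}\ge2^{d_k}$ such polynomials. For a state $\sigma=(z,y,\pi,u)$ of level $k+1$, let
\[
f_\sigma:=\pi+g_{z,y,u}.
\]
Distinct states give distinct polynomials, and these agree at no more than $d_k$ points. The levels are linked by the requirement
\begin{equation}\label{eq:link}
y_k(t)=f_{\sigma_{k+1}(t)}\bigl(z_k(t)\bigr),\qquad k\ge0,\ t\in\zz.
\end{equation}

\paragraph{The law.}
There is no top level from which to solve~\eqref{eq:link}, so we start from time $0$. Given $J$, draw the following variables uniformly, independently of each other and of the registers:
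\begin{itemize}
\item a point for every cell;
\item a pad for every cell of positive level that does not contain $0$;
\item the values $y_k(0)$, $k\ge0$.
\end{itemize}
Equation~\eqref{eq:link} at $t=0$ determines the pads of the cells that contain $0$. For any other time $t$, set $y_k(t)=y_k(0)$ at the levels where $t$ and $0$ share a cell, and define the finitely many remaining values by descending through~\eqref{eq:link}.

\begin{lemma}[Free variables]\label{lem:free}
Given $J$, and for any $K\ge0$, the following variables are independent and uniform, and they determine all the states:
\begin{itemize}
\item the bits, the tags and the points;
\item the values $y_k(0)$ with $k\ge K$;
\item all pads of levels at most $K$, and the pads of those higher cells that do not contain $0$.
\end{itemize}
The process $\bigl(J_t,(\sigma_k(t))_{k\ge0}\bigr)_{t\in\zz}$ is stationary.
\end{lemma}

\begin{proof}
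For fixed points and displays, \eqref{eq:link} is a bijection between the vectors $(y_0(0),\dots,y_K(0))$ and $(\pi_1(0),\dots,\pi_K(0),y_K(0))$. This gives the first assertion. If $2^K>J_1$, then the times $0$ and $1$ share their cells at all levels $k\ge K$. The list is then unchanged when the construction starts from time $1$ in place of time $0$. The two constructions have the same conditional law given $J$, which proves stationarity.
\end{proof}

Finally, let
\[
W_t:=\bigl(J_t,\ (\sigma_k(t))_{k:\,2^k\le J_t}\bigr).
\]
Each state is recorded at every tick of its level, so $W$ determines all the states, bits and tags. Given $J_t$, the rest of $W_t$ can be written with $16J_t^2$ bits. Hence
\begin{equation}\label{eq:HW}
H(W_0)\le H(J_0)+16\,\E(J_0^2).
\end{equation}
Writing $J_t$ in unary gives a prefix code of length $1+J_t+16J_t^2$, so Lemma~\ref{lem:buffer} applies to $W$.

\subsection{Three Auxiliary Lemmas}

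\begin{lemma}[Upper bound and K--property]\label{lem:upper}
The process $W$ is a K--process, and $\cE_W(n)\le(1+o(1))a(n)$.
\end{lemma}

\begin{proof}
Fix $n$ and condition on $J$. Let $K$ be the lowest level that does not tick in $[0,n)$, so that $[-1,n)$ lies in one $K$--cell. We use the free variables of Lemma~\ref{lem:free} for this $K$. The word $W_{[0,n)}$ is computed from the following ones:
\begin{itemize}
\item[$(*)$] $y_K(0)$; the points and pads of the cells of levels at most $K$ that meet $[0,n)$; and the bits and tags displayed during $[0,n)$ by the registers $i<2^{K+1}$.
\end{itemize}
The rule of computation depends only on $J_{[0,n)}$. By stationarity, for every finite interval $I$,
\begin{equation}\label{eq:local}
\text{the conditional law of $W_I$ given $J$ depends only on $J_I$,}
\end{equation}
and the same follows for half--lines.

\medskip
\noindent\emph{Upper bound.}
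By~\eqref{eq:local}, we have $H(W_{[0,n)})=H(J_{[0,n)})+H(W_{[0,n)}\mid J)$, and $J_{[0,n)}$ is independent of $W_{<0}$. The second fact gives
\[
H(W_{[0,n)}\mid W_{<0})\ge H(J_{[0,n)})+H(W_{[0,n)}\mid J,W_{<0}).
\]
Therefore $\cE_W(n)\le I(W_{<0};W_{[0,n)}\mid J)$.

Let $N_i$ be the number of updates of register $i$ in $[0,n)$, and put
\begin{equation}\label{eq:m}
m_i:=\min(N_i,D_i),\qquad \mu_i:=\min(w_in,D_i),
\end{equation}
so that $\E(m_i)\le\mu_i$. Let $\Xi$ consist of $\sigma_0(-1),\dots,\sigma_K(-1)$ and, for each $i$, the outgoing bits of the first $m_i$ updates in $[0,n)$. Given $J$, the word $W_{[0,n)}$ is a function of $\Xi$ and of the free variables attached to ticks and updates in $[0,n)$. Those variables are independent of $(\Xi,W_{<0})$. It follows that
\[
\cE_W(n)\le H(\Xi\mid J)\le16\,\E(4^K)+A(n).
\]
We have $4^K\le1+4\max_{0\le t<n}J_t^2$. With $\iota=\iota(n)$, Lemma~\ref{lem:rate}(i) gives
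\[
\E\Bigl(\max_{0\le t<n}J_t^2\Bigr)\le\sum_{i\ge1}2i\min(1,ns_i)
\le\iota(\iota+1)+\sum_{i>\iota}2i\,4^{-(\sqrt i-\sqrt{\iota+1})}=O(\iota^2).
\]
The bound on $\cE_W$ now follows from parts (ii) and (iii) of Lemma~\ref{lem:rate}.

\medskip
\noindent\emph{K--property.}
Let $\Omega_N$ be the event that $(-N,0)$ contains a tick of level $K+1$ and more than $D_i$ updates of each register $i<2^{K+1}$. It depends only on $J$, and $\P(\Omega_N)\to1$ as $N\to\infty$ with $n$ fixed.

On $\Omega_N$, the past $W_{<-N}$ involves none of the variables in $(*)$. Indeed, the points, pads, bits and tags listed there are attached to times after $-N$, and they affect no state at an earlier time. The variable $y_K(0)$ affects only the $(K+1)$--cell containing $0$, which also begins after $-N$.

Let $F$ be an event depending on $W_{[0,n)}$ and $G$ an event depending on $W_{<-N}$. We have just seen that $\P(F\cap G\mid J)=\P(F\mid J)\P(G\mid J)$ on $\Omega_N$. By~\eqref{eq:local}, the two factors are independent random variables. Thus
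\[
|\P(F\cap G)-\P(F)\P(G)|\le1-\P(\Omega_N).
\]
By stationarity, the left tail of $W$ is independent of every cylinder, and so it is trivial.
\end{proof}

\paragraph{Auxiliary notation.}
For the rest of this section, $Y$ is a finite--entropy process that is jointly stationary with $W$. Let $e_k(r)$ be the least probability of error in guessing $\sigma_k(0)$ from $Y_{[-r,r]}$, and let $e_k(\infty):=\lim_{r\to\infty}e_k(r)$. Put
\[
\rho_k:=(p_{k+1}/p_k)^{1/2},\qquad \ell_k:=\bigl\lceil(p_kp_{k+1})^{-1/2}\bigr\rceil,\qquad L_k:=2k\,\ell_{k-1}.
\]
From these definitions and Lemma~\ref{lem:rate}(i),
\begin{equation}\label{eq:scales}
\rho_k\le2^{-(\sqrt2-1)2^{k/2}},\qquad p_{k+1}\ell_k\le2\rho_k,\qquad \frac1{p_k\ell_k}\le\rho_k,\qquad p_kL_k\to0.
\end{equation}
We define
\[
e(Y):=\limsup_{k\to\infty}e_k(L_k).
\]

\begin{lemma}[Decoding with additive loss]\label{lem:decoding}
There is a summable sequence $(\delta_k)$, independent of $Y$, such that
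\begin{equation}\label{eq:step}
e_{k+1}(r+\ell_k)\le e_k(r)+\delta_k,\qquad k,r\ge0.
\end{equation}
Consequently, for every $k_0\ge0$,
\begin{equation}\label{eq:eY}
e(Y)\le e_{k_0}(\infty)+\sum_{k\ge k_0}\delta_k.
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=\ell_k$ and $R=(k+1)^2$. For each $t\in[0,\ell)$, an optimal guess of $\sigma_k(t)$ from $Y_{[t-r,t+r]}$ provides a pair $(\hat z_t,\hat y_t)$. Call $t$ \emph{correct} if this pair equals $(z_k(t),y_k(t))$.

We label the times in $R$ rounds. In each round, choose a state $\sigma$ of level $k+1$ that maximizes the number of unlabelled times $t$ with $f_\sigma(\hat z_t)=\hat y_t$, and give these times the label $\sigma$. Ties are broken by a fixed order.

Suppose that level $k+1$ does not tick in $[0,\ell)$, and let $\sigma^*$ be its state there. By~\eqref{eq:link}, the pair of every correct time lies on the graph of $f_{\sigma^*}$. A correct time can miss the label $\sigma^*$ in two ways.

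First, it may remain unlabelled. If $v$ correct times remain unlabelled at the end, then in every round the choice $\sigma^*$ would have labelled at least $v$ times. So every round labelled at least $v$ times, and $v\le\ell/R$.

Second, it may receive a label $\sigma\ne\sigma^*$. Then $z_k(t)$ is one of the at most $d_k$ roots of $f_\sigma-f_{\sigma^*}$. Let $\nu(z)$ be the fraction of times $t\in[0,\ell)$ with $z_k(t)=z$. By the Cauchy--Schwarz inequality, each round mislabels at most $\gamma\ell$ correct times, where
\[
\gamma:=\Bigl(d_k\sum_{z\in\ff_k}\nu(z)^2\Bigr)^{1/2}.
\]
Two times $t,t'$ share a $k$--cell with probability $(1-p_k)^{|t-t'|}$, and different cells have independent uniform points. Hence
\[
\E(\gamma^2)\le d_k\Bigl(\frac1{q_k}+\frac2{p_k\ell}\Bigr).
\]

The expected fraction of incorrect times is at most $e_k(r)$, and level $k+1$ ticks in $[0,\ell)$ with probability at most $p_{k+1}\ell$. By~\eqref{eq:scales}, the expected fraction of times $t$ that do not carry the label $\sigma_{k+1}(t)$ is therefore at most $e_k(r)+\delta_k$, where
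\[
\delta_k:=2\rho_k+\frac1{(k+1)^2}+(k+1)^2\Bigl(\frac{d_k}{q_k}+2d_k\rho_k\Bigr)^{1/2}.
\]
This sequence is summable, since $d_k/q_k=6\cdot2^{-k}$ and $\rho_k$ decays faster than any exponential. For at least one deterministic $t\in[0,\ell)$, the label is wrong or missing with probability at most $e_k(r)+\delta_k$. That label depends only on the coordinates of $Y$ within distance $r+\ell$ of $t$. Stationarity now gives~\eqref{eq:step}.

For fixed $r$ and $k_0$, we have $r+\ell_{k_0}+\dots+\ell_{k-1}\le L_k$ when $k$ is large. Iterating~\eqref{eq:step}, and letting $k\to\infty$ and then $r\to\infty$, proves~\eqref{eq:eY}.
\end{proof}

For a finite interval $I$, let $\Lambda_i(I)$ be the ordered list of the pairs (incoming bit, outgoing bit) of the updates of register $i$ in $I$. The times of the updates are not part of the list.

\begin{lemma}[Reading the registers]\label{lem:reading}
For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. If $e(Y)\le\epsilon'$, then there is $i_0$ such that
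\[
H\bigl(\Lambda_i(I)\mid Y_I\bigr)\le\epsilon\,w_i|I|+4
\]
for all $i\ge i_0$ and all finite intervals $I$.
\end{lemma}

\begin{proof}
Let $\lambda=\lceil1/w_i\rceil$, and let $k$ be the level that contains register $i$. Fix an integer $M\ge3$ and put $t_j=\lfloor j\lambda/M\rfloor$ for $1\le j<M$. Since $w_i\le p_k$ and $p_kL_k\to0$, all the intervals $[t_j-L_k,t_j+L_k]$ lie in $[0,\lambda)$ when $i$ is large.

Guess each display $U_i(t_j)$ from $Y_{[0,\lambda)}$. List the guessed pairs of bits for those $j\ge2$ at which the guessed tag differs from the guessed tag at $t_{j-1}$. The result is $\Lambda_i([0,\lambda))$ unless one of the following occurs:
\begin{itemize}
\item one of the guesses is wrong;
\item there is an update in $[0,t_1]$ or in $(t_{M-1},\lambda)$;
\item some interval $(t_{j-1},t_j]$ contains at least two updates;
\item some update in $[0,\lambda)$ repeats the preceding tag.
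\end{itemize}
Let $F_i$ be the union of these events. Since $w_i\lambda\to1$, their probabilities have limits superior at most $Me(Y)$, $2/M$, $1/M$ and $0$, respectively, as $i\to\infty$. Thus $\limsup_i\P(F_i)\le Me(Y)+3/M$.

A list of $N$ pairs has a prefix encoding of length $3N+1$. If $N$ is the number of updates in $[0,\lambda)$, it follows that
\[
H\bigl(\Lambda_i([0,\lambda))\mid Y_{[0,\lambda)}\bigr)\le H(\mathbf 1_{F_i})+\E\bigl((3N+1)\mathbf 1_{F_i}\bigr).
\]
The variable $N$ is binomial with mean at most $2$, so the last term is $O(\P(F_i)^{1/2})$. Choosing $M$ large and then $\epsilon'$ small makes the right--hand side at most $\epsilon$ for all large $i$.

A general interval $I$ splits into at most $w_i|I|$ intervals of length $\lambda$ and one shorter interval. The expected number of updates in the shorter interval is less than $1$, so its list has entropy at most $4$. The list $\Lambda_i(I)$ is the concatenation of the lists of these pieces, and the claim follows.
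\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{subsec:proof}

\begin{proof}
By~\eqref{eq:HW}, we may choose $s_1$ so small that $h(W)<h$. Recode $W$ by Lemma~\ref{lem:buffer}, and adjoin an independent finite--alphabet i.i.d.\ process of entropy $h-h(W)$. Call the result $X$. By Lemma~\ref{lem:upper}, it is a finite--alphabet K--process of entropy $h$ with $\cE_X(n)\le(1+o(1))a(n)$. It remains to prove (ii), because the case $Y=X$ then completes (i).

Fix $\epsilon\in(0,1)$, and take $\epsilon'$ from Lemma~\ref{lem:reading}. Choose $k_0$ with $\sum_{k\ge k_0}\delta_k\le\epsilon'/3$. The state $\sigma_{k_0}(0)$ is a measurable function of $X$, so for some $r$ it can be guessed from $X_{[-r,r]}$ with error probability at most $\epsilon'/3$. Put $\delta=\epsilon'/(6r+3)$. If $Y$ is as in (ii), then $e_{k_0}(\infty)\le2\epsilon'/3$, and~\eqref{eq:eY} gives $e(Y)\le\epsilon'$. Let $i_0$ be given by Lemma~\ref{lem:reading}.

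Fix a large $n$. Below, $i$ ranges over $i_0\le i\le\iota(n)$, and $m_i,\mu_i$ are as in~\eqref{eq:m}. For register $i$, let $B_i^{\rm out}$ be the string of outgoing bits of the first $m_i$ updates in $[0,n)$. Let $B_i^{\rm in}$ be the string of incoming bits of the last $m_i$ updates in $[0,n)$. We apply~\eqref{eq:witness} to
\[
V:=\bigl(m_i,B_i^{\rm out},B_i^{\rm in}\bigr)_i.
\]

\medskip
\noindent\emph{The entropy of $V$.}
The bits of $B_i^{\rm out}$ were drawn before time $0$, and those of $B_i^{\rm in}$ in $[0,n)$. Given $J$, they are all independent and fair. Hence
\begin{equation}\label{eq:V1}
H(V)\ge2\sum_i\E(m_i).
\end{equation}

\medskip
\noindent\emph{The entropy rate of $V$.}
Call the last $D_i$ bits drawn by register $i$ its \emph{content}. The content at time $n-1$ is obtained from the content at time $-1$ by deleting the $m_i$ oldest bits, which form $B_i^{\rm out}$, and appending $B_i^{\rm in}$. So the variables $V\circ T^{jn}$, $0\le j<c$, are determined by the initial contents and by the pairs $(m_i,B_i^{\rm in})$ of the $c$ blocks. Therefore
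\begin{equation}\label{eq:V2}
h_n(V)\le\sum_i\bigl(H(m_i)+\E(m_i)\bigr).
\end{equation}

\medskip
\noindent\emph{The entropy of $V$ given $Y_{[0,n)}$.}
Let $\lambda_i=\min(n,\lceil D_i/w_i\rceil)$, so that $\mu_i\le w_i\lambda_i\le\mu_i+1$. The number $N_i'$ of updates in $[0,\lambda_i)$ is binomial with mean $w_i\lambda_i$. Its variance gives
\[
\E\bigl((\mu_i-N_i')^+\bigr)\le\sqrt{\mu_i+1}.
\]
Together, $m_i$ and $\Lambda_i([0,\lambda_i))$ determine all but $(m_i-N_i')^+$ bits of $B_i^{\rm out}$. This number is zero if $\lambda_i=n$. Otherwise $m_i\le D_i=\mu_i$, and it is at most $(\mu_i-N_i')^+$. The same argument applies to $B_i^{\rm in}$ and the interval $[n-\lambda_i,n)$. Lemma~\ref{lem:reading} yields
\begin{equation}\label{eq:V3}
H(V\mid Y_{[0,n)})\le\sum_i\Bigl(H(m_i)+2\epsilon(\mu_i+1)+8+2\sqrt{\mu_i+1}\Bigr).
\end{equation}

\medskip
\noindent\emph{Conclusion.}
Since $m_i\ge\min(N_i',\mu_i)$, we have $\E(m_i)\ge\mu_i-\sqrt{\mu_i+1}$. Since $m_i$ is a nonnegative integer with mean at most $\mu_i$, we have $H(m_i)\le\log(\mu_i+1)+2$. Substituting \eqref{eq:V1}--\eqref{eq:V3} into~\eqref{eq:witness} gives, with an absolute constant $C$,
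\[
\cE_Y(n)\ge(1-2\epsilon)\sum_{i=i_0}^{\iota(n)}\mu_i-C\,\iota(n)\sqrt{A(n)+1}.
\]
The sum equals $A(n)-O(1)$, because $\sum_{i<i_0}\mu_i\le\sum_{i<i_0}D_i$ and $\sum_{i>\iota(n)}\mu_i\le ns_{\iota(n)+1}<1$. By Lemma~\ref{lem:rate}, $A(n)\sim a(n)$ and the last term is $o(a(n))$. Hence $\liminf_n\cE_Y(n)/a(n)\ge1-2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:dichotomy}

\subsection{Results from Isomorphism Theory}

For stationary processes $X,X'$ with the same finite alphabet, $\bar d(X,X')$ is the least value of $\P(X_0\ne X_0')$ over stationary joinings. We use the following classical results, in which a Bernoulli shift is allowed to be trivial.

\begin{enumerate}[(F1)]
\item Bernoulli shifts of equal entropy are isomorphic~\cite{Orn74}. A weak Bernoulli finite--alphabet process is isomorphic to a Bernoulli shift~\cite{FO70}.
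\item Let $X'$ be ergodic, and suppose that the joint law of its past and future is not singular with respect to the product of their laws. Then for some $p\ge1$ the space splits into $p$ sets that are cyclically permuted by $T$, and on each of them the process of consecutive $p$--blocks is weak Bernoulli (Berbee~\cite{Ber79}; see \cite[\S4]{Bra05}).
\item Let $X$ be a finite--alphabet process, ergodically joined with a system $O$ of finite entropy. Suppose that this joining extends to ergodic joinings with finite--alphabet processes $X^{(j)}$ such that $\P(X_0\ne X_0^{(j)})\to0$, and that each $X^{(j)}\vee O$ is the direct product of $O$ and a Bernoulli factor. Then so is $X\vee O$ (Thouvenot~\cite{Tho75a}; see also~\cite{Kie84}).
\item Every factor of the product of a Bernoulli shift and an ergodic system of entropy zero is again such a product (Thouvenot~\cite{Tho75b}).
\end{enumerate}

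The next lemma collects what we need from them. The class of systems in its conclusion also arises in the work of Rudolph and Schwarz~\cite{RS77} on $\bar d$--limits of Markov chains.

\begin{lemma}\label{lem:closure}
Let $X$ be an ergodic finite--alphabet process that is a $\bar d$--limit of stationary processes $X'$ with $\sup_n\cE_{X'}(n)<\infty$. Then $X$ is isomorphic to the product of a Bernoulli shift and an odometer.
\end{lemma}

\begin{proof}
Take a joining of $X$ with such an $X'$ in which $\P(X_0\ne X_0')\le1/j$, and consider its ergodic components. Almost all of them have the law of $X$ as first marginal. Block entropy is concave in the law and the entropy rate is affine, so the average of $\cE_{X'}(n)$ over the components is bounded uniformly in $n$. By monotone convergence, $\cE_{X'}$ is bounded in almost every component. We may therefore select an ergodic joining of $X$ with a process $X^{(j)}$ such that $\cE_{X^{(j)}}$ is bounded and $\P(X_0\ne X^{(j)}_0)\le1/j$.

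By~\eqref{eq:mi}, the past and future of $X^{(j)}$ have finite mutual information. Their joint law is then absolutely continuous with respect to the product law. By (F2) and (F1), $X^{(j)}$ is a tower of some constant height $p$ over a Bernoulli shift. The product of a Bernoulli shift with the rotation on $\zz/p\zz$ is also such a tower. By (F1) again, $X^{(j)}\cong B_j\times\zz/p\zz$ with $B_j$ Bernoulli.

Let $O$ be the odometer with $m_k=k!$, and fix an ergodic joining of $X$ with $O$. Join it relatively independently over $X$ with the joining of $X$ and $X^{(j)}$, and pass to a typical ergodic component. Both pair marginals are preserved, because they are ergodic. In this component the factor $\zz/p\zz$ is $O$--measurable, since eigenvalues of an ergodic system are simple. The factor $B_j$ is independent of $O$, since $O$ has entropy zero. Thus $X^{(j)}\vee O=B_j\times O$.

By (F3), $X$ is a factor of $B\times O$ for some Bernoulli shift $B$. By (F4), $X\cong B'\times Z$ with $B'$ Bernoulli and $h(Z)=0$. The Pinsker factor of $B\times O$ is $O$, so $Z$ is a factor of $O$ and hence an odometer.
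\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
For $\epsilon>0$, define the nondecreasing sequence
\[
\psi_\epsilon(n):=\inf\bigl\{\cE_{X'}(n):\ X'\text{ stationary on the alphabet of }X,\ \bar d(X,X')\le\epsilon\bigr\}.
\]
Let $X$ be a factor of a finite--entropy process $Y$. For some $r$ there is a sliding block code $X_t'=\phi(Y_{[t-r,t+r]})$ with $\P(X_0\ne X_0')\le\epsilon$. By~\eqref{eq:mi} and the data processing inequality,
\[
\psi_\epsilon(n)\le\cE_{X'}(n)\le I(Y_{<r};Y_{[-r,n+r)})\le\cE_Y(n)+H(Y_{[-r,r)}).
\]
It therefore suffices to show that $\psi_\epsilon$ is unbounded for some $\epsilon$.

Suppose that $\sup_n\psi_\epsilon(n)<C$. For each $n$, choose a joining of $X$ with a process $X^{(n)}$ such that $\cE_{X^{(n)}}(n)\le C$ and $\P(X_0\ne X_0^{(n)})\le\epsilon$. The alphabet is finite, so a subsequence of these joinings converges weakly. The limit is a stationary joining of $X$ with a process $X'$, and $\P(X_0\ne X_0')\le\epsilon$. For fixed $j$ and $m$, and all $n\ge m$,
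\[
I\bigl(X^{(n)}_{[-j,0)};X^{(n)}_{[0,m)}\bigr)\le\cE_{X^{(n)}}(n)\le C.
\]
The left--hand side is continuous under weak convergence. By~\eqref{eq:mi}, $\cE_{X'}(m)\le C$ for every $m$.

If $\psi_\epsilon$ were bounded for every $\epsilon$, Lemma~\ref{lem:closure} would thus apply to $X$, contrary to the hypothesis of (b).
\end{proof}

\subsection{Recodings with Slowly Growing Error}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
We reveal the coordinates of the odometer at rare random times. Let $\theta_k(t)=\theta_k(0)+t\in\zz/m_k\zz$, $k\ge1$, be these coordinates, and put $l_k=1+k+\lceil\log m_k\rceil$. Choose $n_1<n_2<\cdots$ such that
\[
b_n\ge2(1+l_1+\dots+l_k)\qquad\text{for }n\ge n_k.
\]
Let $J$ be an i.i.d.\ process, independent of the odometer, with
\[
\P(J_0=k)=\frac{\alpha\,2^{-k}}{n_kl_k^2},\qquad k\ge1,
\]
and with the remaining mass at $0$. Take $\alpha\in(0,1)$ so small that $H(J_0)<h(X)$. Set $W_t=(J_t,\theta_{J_t}(t))$, where $\theta_0\equiv0$.

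Every value $k$ occurs in $J$, so $W$ generates the product of $J$ and the odometer, and $h(W)=H(J_0)$. For $n_k\le n<n_{k+1}$,
\[
\cE_W(n)=H(W_{[0,n)}\mid J_{[0,n)})\le\sum_{j\ge1}\min\bigl(1,n\P(J_0=j)\bigr)\,l_j\le l_1+\dots+l_k+1\le\frac{b_n}2.
\]
There is a prefix code for $W_t$ of length $l_k$ when $J_t=k\ge1$ and of length $1$ when $J_t=0$. These lengths have finite second moment, so Lemma~\ref{lem:buffer} gives a recoding of $W$ with error at most $b_n/2+O(1)$. Adjoin an independent finite--alphabet i.i.d.\ process of entropy $h(X)-H(J_0)$. By (F1) the result is isomorphic to $X$, and its error is at most $b_n$ for large $n$.
\end{proof}

\section{Consequences and Questions}\label{sec:consequences}

\subsection{Sharpness of the Bernoulli Criterion}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
A process isomorphic to a Bernoulli shift has a recoding with $\cE_Y\equiv0$. A K--process that is not Bernoulli falls under Theorem~\ref{thm:dichotomy}(b), and the stated condition then fails for $b_n=\psi(n)/2$.

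For the last assertion, choose $0=n_0<n_1<\cdots$ with $n_{j+1}\ge2n_j$, and with $b_n\ge2(j+1)$ for all $n\ge n_j$ and $j\ge1$. Interpolating the values $a(n_j)=j$ linearly gives a rate with $a(n)\le b_n/2$ for $n\ge n_1$. The process of Theorem~\ref{thm:rates} has $\cE_X(n)\le b_n$ for large $n$, and it has no independent recoding.
\end{proof}

\subsection{Factors}

Fix a rate $a$ and an entropy $h$. For $c>0$, let $X^c$ be the process of Theorem~\ref{thm:rates} for the rate $ca$. If $c'<c$, then $X^c$ is not a factor of $X^{c'}$, nor of its product with a Bernoulli shift of finite entropy. So each rate, however slow, separates a continuum of K--processes of the same entropy. Because Theorem~\ref{thm:rates}(ii) tolerates errors, it also applies to extensions of infinite entropy.

\begin{corollary}
For every automorphism $S$ of a standard probability space and every $0<h<\infty$, there is a finite--alphabet K--process of entropy $h$ that is not a factor of $S$.
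\end{corollary}

\begin{proof}
Let $Y^{(m)}$, $m\ge1$, be the processes of an increasing sequence of finite partitions that generates the $\sigma$--field. Put
\[
a(n):=\sqrt n+\sum_{m\ge1}2^{-m}\Bigl(\frac{n\,\cE_{Y^{(m)}}(n)}{1+\cE_{Y^{(m)}}(1)}\Bigr)^{1/2}.
\]
The $m$-th summand is concave, at most $2^{-m}n$, and $o(n)$. Hence $a$ is a rate, and $\cE_{Y^{(m)}}(n)=o(a(n))$ for every $m$. Suppose that the process $X$ of Theorem~\ref{thm:rates} is a factor of $S$. Then $X_0$ can be guessed from $Y^{(m)}$ with an error probability that tends to zero as $m\to\infty$. This contradicts part (ii) of that theorem.
\end{proof}

\subsection{Questions}

Theorem~\ref{thm:dichotomy}(b) produces $\psi$ by compactness and does not identify it. We do not know the optimal error for the product of a Bernoulli shift and an irrational rotation, although the theorem shows that it cannot be made arbitrarily slow. We also do not know whether every K--process has an asymptotically best recoding, as the processes of Theorem~\ref{thm:rates} do. Finally, our lower bounds concern the equal--length parsings of~\eqref{eq:error}. It remains to determine how much more can be saved when the cut points also depend on the data, as they may in~\cite{Gro26}.

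\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:buffer}}\label{app:buffer}

\begin{proof}
Fix an integer $C>\E|\kappa(W_0)|$. At time $t$, append $\kappa(W_t)$ to a buffer, and then remove the first $C$ bits, or all of them if there are fewer. Let $Y_t$ consist of the removed string and the indicator that the buffer is now empty. The stationary length of the buffer after time $t$ is
\[
Q_t=\sup_{j\ge0}\sum_{i=0}^{j-1}\bigl(|\kappa(W_{t-i})|-C\bigr).
\]
This is the maximum of a random walk with negative drift and finite variance, so $\E(Q_t)<\infty$~\cite{KW56}. Moreover, $Q_t=0$ infinitely often in both time directions, so $Y$ is a well--defined stationary code of $W$.

Between two emptying times, the concatenation of the removed strings equals the concatenation of the appended codewords. Since $\kappa$ is a prefix code, $Y$ determines $W$, and $h(Y)=h(W)$. The word $Y_{[0,n)}$ is a function of $W_{[0,n)}$ and of the buffer content after time $-1$. That content is a binary string of finite mean length, so it has finite entropy. Hence $H(Y_{[0,n)})\le H(W_{[0,n)})+O(1)$.
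\end{proof}

\subsection{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

\begin{proof}
For $s>0$, let $a^*(s):=\sup_{n\ge0}(a(n)-sn)$. This function is finite, convex, continuous and nonincreasing, and it tends to infinity as $s\downarrow0$. Take $s_1$ so small that $a^*(s_1)\ge1$. Write $v_i=a^*(s_i)$ and $\epsilon_i=i^{-1/2}$. Given $s_i$, let $s_{i+1}$ be the largest $s>0$ such that
\begin{equation}\label{eq:choice}
s\le\frac{s_i}{1+\epsilon_i}\qquad\text{and}\qquad a^*(s)\ge(1+\epsilon_i)v_i.
\end{equation}
By continuity, one of these is an equality at $s=s_{i+1}$. Put $D_i=\lceil v_{i+1}-v_i\rceil$.

We have $1+\epsilon_i\ge2^{\epsilon_i}$ and $\sum_{i=j}^{l-1}\epsilon_i\ge2(\sqrt l-\sqrt j)$. This proves (i), and it also gives
\begin{equation}\label{eq:wD}
w_j\ge\frac{s_j}{2\sqrt j},\qquad D_j\ge v_{j+1}-v_j\ge\frac{4^{\sqrt j-1}}{\sqrt j}.
\end{equation}

For (ii), let $\tilde a(n):=\inf_i(s_in+v_i)$, so that $\tilde a\ge a$. The slope $s=a(n+1)-a(n)$ is positive and tends to zero, and concavity gives $a(n)=sn+a^*(s)$. For large $n$ it lies in some interval $[s_{i+1},s_i]$, where $i\to\infty$ with $n$. If the first inequality in~\eqref{eq:choice} is an equality at $s_{i+1}$, then $s_in+v_i\le(1+\epsilon_i)a(n)$. If the second is, then $s_{i+1}n+v_{i+1}\le(1+\epsilon_i)a(n)$. Thus $\tilde a(n)\sim a(n)$.

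By convexity of $a^*$, the ratios $(v_{i+1}-v_i)/w_i$ are nondecreasing, and by~\eqref{eq:wD} they tend to infinity. Therefore
\[
\tilde a(n)=v_1+\inf_j\Bigl(\sum_{i<j}(v_{i+1}-v_i)+\sum_{i\ge j}w_in\Bigr)=v_1+\sum_{i\ge1}\min(w_in,\,v_{i+1}-v_i).
\]
Since $D_i\sim v_{i+1}-v_i$ and each summand is bounded in $n$, we get $A(n)\sim\tilde a(n)$. This proves (ii).

For (iii), let $j=\lfloor\iota(n)/4\rfloor$ with $n$ large. By (i), $ns_j\ge s_j/s_{\iota(n)}\ge4^{\sqrt j}$. Then~\eqref{eq:wD} gives
\[
A(n)\ge\min(w_jn,D_j)\ge\frac{4^{\sqrt j-1}}{\sqrt j},
\]
and so $\iota(n)=O(\log^2A(n))$.
\end{proof}

\begin{thebibliography}{Tho75b}

\bibitem[Aus14]{Aus14} T.~Austin, \emph{Scenery entropy as an invariant of RWRS processes}, arXiv:1405.1468.

\bibitem[Ber79]{Ber79} H.~C.~P.~Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam, 1979.

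\bibitem[Blu97]{Blu97} F.~Blume, \emph{Possible rates of entropy convergence}, Ergodic Theory Dynam. Systems 17 (1997), 45--70.

\bibitem[Bra80]{Bra80} R.~C.~Bradley, \emph{On the strong mixing and weak Bernoulli conditions}, Z. Wahrsch. Verw. Gebiete 51 (1980), 49--54.

\bibitem[Bra05]{Bra05} R.~C.~Bradley, \emph{Basic properties of strong mixing conditions. A survey and some open questions}, Probab. Surv. 2 (2005), 107--144.

\bibitem[CF03]{CF03} J.~P.~Crutchfield and D.~P.~Feldman, \emph{Regularities unseen, randomness observed: levels of entropy convergence}, Chaos 13 (2003), 25--54.

\bibitem[Deb12]{Deb12} {\L}.~D\k{e}bowski, \emph{Mixing, ergodic, and nonergodic processes with rapidly growing information between blocks}, IEEE Trans. Inform. Theory 58 (2012), 3392--3401.

\bibitem[Fer97]{Fer97} S.~Ferenczi, \emph{Measure-theoretic complexity of ergodic systems}, Israel J. Math. 100 (1997), 189--207.

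\bibitem[For66]{For66} G.~D.~Forney, \emph{Concatenated Codes}, MIT Press, 1966.

\bibitem[FO70]{FO70} N.~A.~Friedman and D.~S.~Ornstein, \emph{On isomorphism of weak Bernoulli transformations}, Adv. Math. 5 (1970), 365--394.

\bibitem[Gro26]{Gro26} R.~Grondin, \emph{Stability of the Shannon--McMillan--Breiman theorem under sublinear parsings}, arXiv:2604.13467.

\bibitem[Kal82]{Kal82} S.~A.~Kalikow, \emph{$T,T^{-1}$ transformation is not loosely Bernoulli}, Ann. of Math. 115 (1982), 393--409.

\bibitem[KKW20]{KKW20} A.~Kanigowski, A.~Katok and D.~Wei, \emph{Survey on entropy-type invariants of sub-exponential growth in dynamical systems}, arXiv:2004.04655.

\bibitem[KT97]{KT97} A.~Katok and J.-P.~Thouvenot, \emph{Slow entropy type invariants and smooth realization of commuting measure-preserving transformations}, Ann. Inst. H. Poincar\'e Probab. Statist. 33 (1997), 323--338.

\bibitem[KW56]{KW56} J.~Kiefer and J.~Wolfowitz, \emph{On the characteristics of the general queueing process, with applications to random walk}, Ann. Math. Statist. 27 (1956), 147--161.

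\bibitem[Kie84]{Kie84} J.~C.~Kieffer, \emph{A simple development of the Thouvenot relative isomorphism theory}, Ann. Probab. 12 (1984), 204--211.

\bibitem[Orn73]{Orn73} D.~S.~Ornstein, \emph{An example of a Kolmogorov automorphism that is not a Bernoulli shift}, Adv. Math. 10 (1973), 49--62.

\bibitem[Orn74]{Orn74} D.~S.~Ornstein, \emph{Ergodic Theory, Randomness, and Dynamical Systems}, Yale University Press, 1974.

\bibitem[OS73]{OS73} D.~S.~Ornstein and P.~C.~Shields, \emph{An uncountable family of K-automorphisms}, Adv. Math. 10 (1973), 63--88.

\bibitem[RS77]{RS77} D.~J.~Rudolph and G.~Schwarz, \emph{The limits in $\bar d$ of multi-step Markov chains}, Israel J. Math. 28 (1977), 103--109.

\bibitem[Tho75a]{Tho75a} J.-P.~Thouvenot, \emph{Quelques propri\'et\'es des syst\`emes dynamiques qui se d\'ecomposent en un produit de deux syst\`emes dont l'un est un sch\'ema de Bernoulli}, Israel J. Math. 21 (1975), 177--207.

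\bibitem[Tho75b]{Tho75b} J.-P.~Thouvenot, \emph{Une classe de syst\`emes pour lesquels la conjecture de Pinsker est vraie}, Israel J. Math. 21 (1975), 208--214.

\bibitem[Ver94]{Ver94} A.~M.~Vershik, \emph{Theory of decreasing sequences of measurable partitions}, Algebra i Analiz 6 (1994), no.~4, 1--68.

\bibitem[Ver00]{Ver00} A.~M.~Vershik, \emph{Dynamic theory of growth in groups: entropy, boundaries, examples}, Russian Math. Surveys 55 (2000), 667--733.

\bibitem[WC81]{WC81} M.~N.~Wegman and J.~L.~Carter, \emph{New hash functions and their use in authentication and set equality}, J. Comput. System Sci. 22 (1981), 265--279.

\bibitem[Zat16]{Zat16} P.~B.~Zatitskiy, \emph{On the possible growth rate of a scaling entropy sequence}, J. Math. Sci. 215 (2016), 715--733.

\end{thebibliography}

\end{document}
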